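# Scale Invariant Relaxations for Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the sparse eigenvalue bound of Bach, Ahipaşaoğlu and d'Aspremont for subset selection depends on the units of the variables. Optimizing over units yields a single semidefinite program. For every response, its value lies between the best residuals with $k$ and with $K$ variables once $K\ge 1+64k^2/\gamma$, where $\gamma$ is the $K$ sparse minimum eigenvalue of the normalized design. The order $k^2/\gamma$ is optimal. On Gaussian designs with $p$ polynomially larger than $n$, the relaxation has a sharp threshold at $k=\sqrt{n/(2\log(p/n))}$: below it there is no gap under a nearly necessary margin condition, and above it the bound is zero.

## 1 Introduction

Subset selection looks for the best least squares fit using a prescribed number of variables. For a design $X\in\mathbf R^{n\times p}$ with nonzero columns and a response $y\in\mathbf R^n$, its optimal value is
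$$\psi(k)=\min\{\|y-Xw\|_2^2:\ \mathbf{Card}(w)\le k\}.\tag{1}$$
The problem is NP-hard (Natarajan, 1995). Thresholding methods approach $\psi(k)$ with somewhat more than $k$ variables when the sparse eigenvalues of $X^TX$ are well behaved (Axiotis and Sviridenko, 2021). That hypothesis is hard to check, so certified lower bounds on $\psi(k)$ usually come from convex relaxations.

Most relaxations start from the perspective reformulation (Pilanci et al., 2015; Dong et al., 2015). Stronger ones appear in Atamtürk and Gómez (2025), Cifuentes and Li (2026) and Hou et al. (2026), and rounding is studied by Yi and Li (2026). When $p>n$, this approach relies on a ridge penalty. Without one, the perspective, rank-one and spartrahedron relaxations can all return zero at $k=3$ on designs with good sparse eigenvalues (see Section 4).

Bach, Ahipaşaoğlu and d'Aspremont (2010) take another route. They reduce (1) to finding the sign of a sparse eigenvalue of $X^T(yy^T-\rho I)X$, which they bound using the relaxation of d'Aspremont et al. (2007). Rescaling the columns of $X$ changes their bound, although it leaves (1) unchanged. We ask *how good the bound is in the best units*. Kelner et al. (2024) showed that rescaling can repair the LASSO as an estimator. Here the goal is a lower bound, and the units may depend on $y$.

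We first show that the best units are captured by one semidefinite program. Its value $\psi^\star(k)$ equals $\psi(k)$ on every design when $k\le2$. Our main result, Proposition 5, states that when $X$ has unit norm columns,
$$\psi(K)\le\psi^\star(k)\le\psi(k)\quad\text{for all }y,\qquad\text{provided}\quad K\ge1+\frac{64k^2}{\lambda^K_{\min}(X^TX)}.$$
There is no error term, ridge penalty, bound on the coefficients or upper eigenvalue condition. To our knowledge, no such guarantee was known for a tractable relaxation of (1). It is false for the three relaxations above and for the original bound. Proposition 7 shows that the condition on $K$ is optimal up to the constant.

Our second result, Proposition 8, locates the exact cardinality at which the relaxation fails on Gaussian designs. Barriers near $\sqrt n$ are familiar in related certification problems (Juditsky and Nemirovski, 2011; Krauthgamer et al., 2015; Ding et al., 2021). We obtain the sharp constant, and show that the relaxation stays exact up to it under a margin condition which is asymptotically necessary when $p\le n^2$.

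Section 2 derives the relaxation, and Section 3 extracts approximate and exact solutions from it. Section 4 proves the worst case bounds and Section 5 treats Gaussian designs. Section 6 discusses computation.

### Notations

We set $G=X^TX$ and $b=X^Ty$, and $X_i$ is the $i$th column of $X$. For a matrix $A$, the absolute value $|A|$ and the norms $\|A\|_1$, $\|A\|_\infty$ are entrywise, $\|A\|$ is the spectral norm and $\mathbf{Diag}(A)$ is the diagonal part. We write $\lambda^K_{\min}(G)$ for the minimum of $v^TGv$ over unit vectors with $\mathbf{Card}(v)\le K$. For $V\succeq0$, we use the Cauchy–Schwarz inequality in the form
$$(\mathbf{Tr}\,A^TBV)^2\le\mathbf{Tr}(A^TAV)\,\mathbf{Tr}(B^TBV).\tag{2}$$

## 2 Relaxation & Choice of Units

For a convex cone $\mathcal K$ of positive semidefinite matrices, let
$$\phi(\mathcal K)=\inf\{y^Ty-2b^Tw+\mathbf{Tr}\,GW:\ W\succeq ww^T,\ W\in\mathcal K\}.\tag{3}$$
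The objective equals $\|y-Xw\|_2^2+\mathbf{Tr}\,G(W-ww^T)$, so $\phi(\mathcal K)\ge0$. When $W=t^2Z$ with $t\geq 0$, the largest feasible value of $b^Tw$ is $t\sqrt{b^TZb}$. Minimizing in $t$ gives $\phi(\mathcal K)=y^Ty-\rho(\mathcal K)$, where
$$\rho(\mathcal K)=\min\{\rho\ge0:\ b^TZb\le\rho\,\mathbf{Tr}\,GZ\ \text{ for all }Z\in\mathcal K\}.$$
The bound of Bach et al. (2010) is therefore $\phi(\mathcal K_k)$, with
$$\mathcal K_s=\{Z\succeq0:\ \|Z\|_1\le s\,\mathbf{Tr}\,Z\}.$$

This bound is rarely exact. Let $\hat w\ne0$ solve (1). Unless $\hat w$ has $k$ nonzero coefficients of equal magnitude, we have $\|\hat w\|_1^2<k\|\hat w\|_2^2$, so $(w,ww^T)$ is feasible for all $w$ near $\hat w$. There is then a gap whenever $X^T(y-X\hat w)\neq0$.

Now replace $X$ by $XD^{-1}$, with $D\succ0$ diagonal. The bound becomes $\phi(D^{-1}\mathcal K_kD^{-1})$. A matrix $Z\succeq0$ lies in all of these cones if and only if $d^T|Z|d\le k\,d^T\mathbf{Diag}(Z)d$ for all $d\ge0$. Since $x^T|Z|x\le|x|^T|Z||x|$, their intersection is
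$$\mathcal C_k=\{Z\succeq0:\ |Z|\preceq k\,\mathbf{Diag}(Z)\}.$$
Related constraints on $|Z|$ are used for sparse PCA by Kim et al. (2022). We define $\psi^\star(k)=\phi(\mathcal C_k)$, which does not depend on the units.

**Proposition 1.** *For all $X$, $y$ and $k$,*
$$\sup_D\ \phi(D^{-1}\mathcal K_kD^{-1})\le\psi^\star(k)\le\psi(k).$$
*The first inequality is an equality if $\mathbf{Tr}\,GZ>0$ for all nonzero $Z\in\mathcal C_k$. The second is an equality if $k\le2$.*

**Proof.** The inequalities hold because $\mathcal C_k$ lies in each rescaled cone and contains $ww^T$ when $\mathbf{Card}(w)\le k$.

For the first equality, fix $\rho>\rho(\mathcal C_k)$. By hypothesis, the compact convex set
$$\mathcal Z=\{Z\succeq0:\ \mathbf{Tr}\,Z=1,\ b^TZb\ge\rho\,\mathbf{Tr}\,GZ\}$$
is disjoint from $\mathcal C_k$. It suffices to find one rescaled cone disjoint from $\mathcal Z$, and we may assume $\mathcal Z\neq\emptyset$. The function
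$$f(Z,u)=\sum_{i,j}\sqrt{u_iu_j}\,|Z_{ij}|-k\sum_iu_iZ_{ii}$$
is convex in $Z$ and concave in $u$ on the simplex, and $\max_uf(Z,u)>0$ on $\mathcal Z$. The minimax theorem gives a single $u$ with $\min_{\mathcal Z}f(\cdot,u)>0$. By continuity we can take $u>0$, and then $D_{ii}=\sqrt{u_i}$ works.

For the second equality, note that $\mathcal C_1$ contains only diagonal matrices. Boman et al. (2005) show that a symmetric matrix with $2\,\mathbf{Diag}(Z)-|Z|\succeq0$ is a sum of matrices $vv^T$ with $\mathbf{Card}(v)\le2$. In both cases, we sum the inequalities $(b^Tv)^2\le(y^Ty-\psi(k))\,v^TGv$, valid for $\mathbf{Card}(v)\le k$, to get $\rho(\mathcal C_k)\le y^Ty-\psi(k)$. ∎

From now on, *the columns of $X$ have unit norm*, and a pair $(w,W)$ is called feasible if it satisfies the constraints of (3) with $\mathcal K=\mathcal C_k$.

Unlike $\mathcal K_k$, the cone $\mathcal C_k$ is stable under taking principal submatrices, so $\|W_{JJ}\|_1\le k\,\mathbf{Tr}\,W_{JJ}$ for every index set $J$. A feasible pair also satisfies $ww^T\preceq W\preceq k\,\mathbf{Diag}(W)$. Set $z_i=w_i^2/W_{ii}\in[0,1]$, with $0/0=0$. Testing against the vector $(w_i/W_{ii})_i$ gives $(\sum_iz_i)^2\le k\sum_iz_i$, hence
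$$\sum_iz_i\le k.\tag{4}$$
The inequality $W\preceq k\,\mathbf{Diag}(W)$ defines the spartrahedron of Cifuentes and Li (2026), and (4) defines the optimal perspective relaxation. Thus $\psi^\star(k)$ dominates the bounds obtained from either constraint.

We will need to leave a few variables unconstrained.

**Lemma 2.** *If $V\succeq0$ and $V_{JJ}\in\mathcal K_s$, and the complement $H$ of $J$ has $h$ elements, then $V\in\mathcal K_{s+h}$.*

**Proof.** For $i\in H$, let $\varepsilon$ hold the signs of $(V_{ij})_{j\in J}$ and vanish on $H$. Then $\sum_{j\in J}|V_{ij}|=e_i^TV\varepsilon\le(V_{ii}\|V_{JJ}\|_1)^{1/2}$. Together with $|V_{ij}|\le(V_{ii}V_{jj})^{1/2}$, this gives
$$\|V\|_1\le\Big(\sum_{i\in H}\sqrt{V_{ii}}+\sqrt{s\,\mathbf{Tr}\,V_{JJ}}\Big)^2\le(h+s)\,\mathbf{Tr}\,V.\qquad∎$$

## 3 Approximate & Exact Solutions

Our rounding guarantee involves the computable constant
$$\sigma_s=\min\{\mathbf{Tr}\,GV:\ V\in\mathcal K_s,\ \mathbf{Tr}\,V=1\}\in[0,1],$$
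which is the semidefinite relaxation of $\lambda^s_{\min}(G)$.

### 3.1 Randomization

Algorithm 1 keeps the coordinates where $z_i$ is large and samples the others by Maurey's method (Pisier, 1981). The term $\mathbf{Tr}\,G(W-ww^T)$ in the objective turns out to cover the whole sampling variance.

> **Algorithm 1. Randomized rounding.**
>
> **Input:** a feasible pair $(w,W)$, and $\sigma=\sigma_{4k}>0$.
>
> 1. Let $H=\{i:z_i>1/2\}$, $J=H^c$, $\ell=\sum_{i\in J}z_i$ and $m=\lceil2\ell/\sigma\rceil$. If $\ell=0$, return $\tilde w=w$.
> 2. Draw $i_1,\dots,i_m$ independently from $J$, with probabilities $|w_i|/\|w_J\|_1$.
>
> **Output:** $\tilde w=w_H+\frac{\|w_J\|_1}{m}\sum_{q=1}^m\mathrm{sign}(w_{i_q})e_{i_q}$.

**Proposition 3.** *The output satisfies $\mathbf{Card}(\tilde w)\le\lceil2k/\sigma_{4k}\rceil$, and $\mathbf E\|y-X\tilde w\|_2^2$ is at most the objective value of $(w,W)$. In particular,*
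$$\psi(\lceil2k/\sigma_{4k}\rceil)\le\psi^\star(k).$$

**Proof.** By (4), $|H|\le2(k-\ell)$. Since $\sigma\le1$, we get $|H|+m\le\lceil2k/\sigma\rceil$.

Let $V=W-ww^T\succeq0$. For $i\in J$ we have $W_{ii}\le2V_{ii}$, so
$$\|w_J\|_1^2=\Big(\sum_{i\in J}\sqrt{z_iW_{ii}}\Big)^2\le2\ell\,\mathbf{Tr}\,V_{JJ}$$
and
$$\|V_{JJ}\|_1\le\|W_{JJ}\|_1+\|w_J\|_1^2\le2(k+\ell)\,\mathbf{Tr}\,V_{JJ}.$$
Lemma 2 gives $V\in\mathcal K_{4k}$, hence $\|w_J\|_1^2\le m\sigma\,\mathbf{Tr}\,V\le m\,\mathbf{Tr}\,GV$. The case $\ell=0$ is immediate. Otherwise, since $\mathbf E\tilde w=w$ and the columns have unit norm,
$$\mathbf E\|y-X\tilde w\|_2^2\le\|y-Xw\|_2^2+\frac{\|w_J\|_1^2}{m}\le\|y-Xw\|_2^2+\mathbf{Tr}\,GV.\qquad∎$$

### 3.2 Optimality certificates

Fix a support $S$ of size $k$, with complement $J$. Let $\hat w$ be a least squares solution supported on $S$, and set
$$r=y-X\hat w,\qquad g=X^Tr,\qquad\beta=\min_{i\in S}|\hat w_i|,$$
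so that $g_S=0$. The next result shows that the gap observed in Section 2 can be closed by measuring the variables of $S$ in units that equalize their coefficients.

**Proposition 4.** *Suppose $\beta>0$. Let $\lambda>0$, and let $Y$ be a symmetric matrix supported on $J\times J$, such that*
$$\mathbf{Tr}\,(G-Y)V\ge\lambda\,\mathbf{Tr}\,V\quad\text{for all }V\in\mathcal K_{2k},\tag{5}$$
$$k|Y_{ij}|+\frac{|g_ig_j|}{\lambda\beta^2}\le\lambda\quad\text{for all }i,j\in J.\tag{6}$$
*Then $\psi^\star(k)=\psi(k)=\|r\|_2^2$.*

**Proof.** Let $(w,W)$ be feasible, and let $\xi$ be a random vector with $\mathbf E\xi=w$ and $\mathbf E\xi\xi^T=W$. Put $V=\mathbf E(\xi-\hat w)(\xi-\hat w)^T$. Then $V_{JJ}=W_{JJ}$, so $V\in\mathcal K_{2k}$ by Lemma 2. The objective is
$$\mathbf E\|y-X\xi\|_2^2=\|r\|_2^2-2g^Tw+\mathbf{Tr}\,GV,$$
so we must show that $2g^Tw\le\mathbf{Tr}\,GV$.

Let $u=\sum_{i\in S}\xi_i/\hat w_i$. Take $d_i=\beta/|\hat w_i|$ on $S$ and $d_j=1$ on $J$. The inequality $d^T|W|d\le k\,d^T\mathbf{Diag}(W)d$ implies
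$$\beta^2\,\mathbf Eu^2+2\beta\|\mathbf E[u\xi_J]\|_1+\|W_{JJ}\|_1\le k\beta^2\sum_{i\in S}\mathbf E(\xi_i/\hat w_i)^2+k\,\mathbf{Tr}\,W_{JJ}.$$
On $\mathbf R^k$, the form $k\sum_ix_i^2-(\sum_ix_i)^2$ is unchanged when we subtract one from every coordinate. Applying this to $x_i=\xi_i/\hat w_i$ and using $\beta\le|\hat w_i|$, we obtain
$$\beta^2\,\mathbf E(u-k)^2+2\beta\|\mathbf E[u\xi_J]\|_1\le k\,\mathbf{Tr}\,V-\|W_{JJ}\|_1.$$
The case $i=j$ of (6) gives $\|g\|_\infty\le\lambda\beta$. Therefore
$$\begin{aligned}
2k\,g^Tw&=2\,\mathbf E[u\,g^T\xi]-2\,\mathbf E[(u-k)\,g^T\xi]\\
&\le2\lambda\beta\|\mathbf E[u\xi_J]\|_1+\lambda\beta^2\,\mathbf E(u-k)^2+\frac{g^TWg}{\lambda\beta^2}\\
&\le\lambda k\,\mathbf{Tr}\,V-\sum_{i,j\in J}\Big(\lambda-\frac{|g_ig_j|}{\lambda\beta^2}\Big)|W_{ij}|.
\end{aligned}$$
By (6) the last line is at most $k(\lambda\,\mathbf{Tr}\,V+\mathbf{Tr}\,YV)$, and by (5) this is at most $k\,\mathbf{Tr}\,GV$. ∎

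With $Y=0$, the condition becomes $\|g\|_\infty\le\sigma_{2k}\beta$. This is the exactness condition of Pilanci et al. (2015), with $\sigma_{2k}$ playing the role of the ridge parameter. We will need $Y$ to get sharp constants in Section 5.

## 4 Tightness

We now replace $\sigma_{4k}$ by a true sparse eigenvalue. The proof combines Proposition 3 with a transfer inequality of Oliveira (2016), whose short derivation we include, and with approximate inverses as in Juditsky and Nemirovski (2011).

**Proposition 5.** *Suppose that $\lambda^K_{\min}(G)\ge\gamma>0$ for some integer $K\ge1+64k^2/\gamma$. Then for every $y$,*
$$\psi(K)\le\psi^\star(k)=\sup_D\ \phi(D^{-1}\mathcal K_kD^{-1})\le\psi(k).$$

**Proof.** Set $s=4k$. We claim that $\sigma_s\ge\gamma/(4s)$.

Given $v\ne0$, let $\tilde v$ be the average of $K$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$. Since $\mathbf{Card}(\tilde v)\le K$,
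$$0\le\mathbf E\,\tilde v^T(G-\gamma I)\tilde v=\Big(1-\frac1K\Big)v^T(G-\gamma I)v+\frac{(1-\gamma)\|v\|_1^2}{K}.$$
Hence $\gamma\|v\|_2^2\le\|Xv\|_2^2+\|v\|_1^2/(K-1)$. As $\gamma(K-1)\ge4s^2$, we get
$$e_i^Tv\le\gamma^{-1/2}\|Xv\|_2+\frac{\|v\|_1}{2s}\qquad\text{for all }v\text{ and }i.$$
The right side is the support function of the compact convex set
$$\{X^Tu+e:\ \|u\|_2\le\gamma^{-1/2},\ \|e\|_\infty\le1/(2s)\},$$
so this set contains every $e_i$. We can thus write $I=X^TU+N$, with $\|U^TU\|_\infty\le1/\gamma$ and $\|N\|_\infty\le1/(2s)$.

Let $V\in\mathcal K_s$ have unit trace. Then $\mathbf{Tr}\,NV\le1/2$, and (2) gives
$$\frac14\le(\mathbf{Tr}\,X^TUV)^2\le\mathbf{Tr}(GV)\,\mathbf{Tr}(U^TUV)\le\frac s\gamma\,\mathbf{Tr}\,GV.$$
This proves the claim. It follows that $\lceil2k/\sigma_{4k}\rceil\le\lceil32k^2/\gamma\rceil\le K$, so Proposition 3 gives the first inequality. The rest is Proposition 1, because $\mathcal C_k\subset\mathcal K_{4k}$ and $\sigma_{4k}>0$. ∎

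To show that this cannot be improved, we look for matrices of $\mathcal C_k$ in the nullspace of $X$.

**Lemma 6.** *Suppose $X$ has rank $n$, and some $Z\succeq0$ satisfies $XZ=0$ and $|Z|\prec k\,\mathbf{Diag}(Z)$. Then $\psi^\star(k)=0$ for all $y$.*

**Proof.** Choose $w$ with $Xw=y$ and let $W=ww^T+tZ$. For large $t$ and all $d\ge0$,
$$d^T|W|d\le(|w|^Td)^2+t\,d^T|Z|d\le tk\,d^T\mathbf{Diag}(Z)d\le k\,d^T\mathbf{Diag}(W)d.$$
So $(w,W)$ is feasible, and its objective value is zero. ∎

**Proposition 7.** *There is an absolute constant $c>0$ with the following property. For all $k\ge3$, $0<\gamma\le3/8$ and $1\le K\le ck^2/\gamma$, there are a design $X$ with unit norm columns and a unit vector $y$ such that*
$$\lambda^K_{\min}(G)\ge\gamma,\qquad\psi(K)\ge3/4,\qquad\psi^\star(k)=0.$$

**Proof.** Fix $c_0\in(0,1)$ small enough that
$$2(36em/K)^{2K}e^{-m/32}<1\qquad\text{whenever }1\le K\le c_0m.\tag{7}$$
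Let $c=c_0/96$ and $m=\lfloor3(k-2)^2/(16\gamma)\rfloor$. Since $k-2\ge k/3$ and $k^2/\gamma\ge96$, we have $m\ge k^2/(96\gamma)\ge K/c_0$.

As in Kashin's (1977) decomposition, we start from a uniformly random orthogonal matrix $Q\in\mathbf R^{m\times m}$. For fixed unit vectors, $\mathbf{Prob}[|u^TQv|>1/4]\le2e^{-m/32}$. The unit sphere of a $K$ dimensional space has a $1/4$-net of size at most $9^K$, and the norm of a matrix is at most twice the maximum of its bilinear form over two such nets. By (7), we can fix $Q$ so that all its $K\times K$ submatrices have norm at most $1/2$.

Choose $\omega\in(0,\pi/2]$ with $\sin^2\omega=8\gamma/3$, and define
$$\Omega=\begin{pmatrix}0&Q\\-Q^T&0\end{pmatrix},\qquad R=\cos\omega\,I+\sin\omega\,\Omega,\qquad X=\begin{pmatrix}I&R\end{pmatrix}\in\mathbf R^{2m\times4m}.$$
The matrix $\Omega$ is orthogonal and skew symmetric, so $R$ is orthogonal.

*Sparse eigenvalues.* Suppose $(u,v)$ has at most $K$ nonzero coefficients, and let $J$ be the union of the supports of $u$ and $v$. The matrix $\Omega_{JJ}$ is skew symmetric with norm at most $1/2$, so $\|R_{JJ}\|^2\le\cos^2\omega+\frac14\sin^2\omega=1-2\gamma$. Hence
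$$\|u+Rv\|_2^2\ge(1-\|R_{JJ}\|)(\|u\|_2^2+\|v\|_2^2)\ge\gamma(\|u\|_2^2+\|v\|_2^2).$$

*The response.* Take a $1/4$-net of the unit sphere in the span of each set of $K$ columns. These nets contain at most $(36em/K)^K$ points in total. By (7), with positive probability a random unit vector $y$ has inner product at most $1/4$ with all of them. Its projection on each span then has norm at most $1/2$, so $\psi(K)\ge3/4$.

*The relaxation.* The matrix
$$Z=\begin{pmatrix}I&-R\\-R^T&I\end{pmatrix}\succeq0$$
has unit diagonal and satisfies $XZ=0$. Since $\||Q|\|\le\|Q\|_F=\sqrt m$,
$$\lambda_{\max}(|Z|)=1+\||R|\|\le2+\sqrt m\,\sin\omega\le2+\frac{k-2}{\sqrt2}<k.$$
Lemma 6 concludes the proof. ∎

With $k=3$ and $\gamma\to0$, this construction allows $K$ proportional to $p$. The unconditional exactness in Proposition 1 therefore stops at $k=2$.

Proposition 5 fails for the original bound. Take $X=I$ and $y=(1,\delta,\dots,\delta)$ with $\delta>0$ small. Then $yy^T\in\mathcal K_2$, so $\phi(\mathcal K_2)=0<\psi(p-1)$.

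It also fails for the other relaxations named in the introduction. Take $\omega=\pi/2$ above, and let $m$ be arbitrarily large. Then $\lambda^K_{\min}(G)\ge3/8$ for $K\le c_0m$, so Proposition 5 applies for $k$ up to order $\sqrt m$. Let $Xw=y$ and $W=ww^T+tZ$, with $t$ large.

- Since $Z\preceq2I$, we have $W\preceq3\,\mathbf{Diag}(W)$. The spartrahedron and perspective bounds are thus zero for all $k\ge3$.
- The rank-one relaxations of Atamtürk and Gómez (2025) impose $\min\{1,\sum_{i\in J}z_i\}W_{JJ}\succeq w_Jw_J^T$ on small sets $J$, for some $z\in[0,1]^p$ with sum at most $k$. Since $Z_{JJ}\succ0$ when $|J|\le c_0m$, these constraints hold with $z_i=k/p$, and the bound is again zero.

## 5 Gaussian Designs

After normalization, a Gaussian design has independent columns that are uniform on the unit sphere. We let $n\to\infty$ with
$$\frac{\log p}{\log n}\to a\in(1,\infty),\qquad\frac k{k^\star}\to\theta,\qquad\text{where }k^\star=\sqrt{\frac n{2\log(p/n)}}.$$
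"With high probability" means with probability tending to one.

We keep the notation of Section 3.2, and first record a necessary condition for $S$ to be optimal. Let $\mu=\max_{i\ne j}|G_{ij}|$, which tends to zero here. Removing the smallest coefficient of $\hat w$ and adding $\beta\,\mathrm{sign}(g_j)e_j$ changes the squared residual by at most $2\beta^2(1+\mu)-2\beta|g_j|$. If $\beta=0$, optimality forces $g=0$. So every optimal support satisfies
$$\|g\|_\infty\le(1+\mu)\beta.\tag{8}$$

**Proposition 8.** *(i) Suppose $\theta<1$. Let $S$ be a fixed support of size $k$, with $(X_S,y)$ independent of the other columns. Fix $\eta>1$ with*
$$\eta^2>\frac{2(1-1/a)}{1+\sqrt{1-\theta^2}}.$$
*With high probability, $\beta\ge\eta\|g\|_\infty$ implies $\psi^\star(k)=\psi(k)=\|r\|_2^2$.*

*(ii) Suppose $\theta>1$. With high probability, $\psi^\star(k)=0$ for all $y$.*

Part (i) covers $y=Xw^0+\epsilon$, with $w^0$ supported on $S$ and arbitrary independent noise. When $a\le2$, every $\eta>1$ is allowed, which matches (8). When $a>2$, the value $\eta=\sqrt2$ is always allowed, and we do not prove that the condition on $\eta$ is sharp.

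The proof uses some classical facts about the sphere (Atkinson and Han, 2012). Let $t$ be a coordinate of a uniform unit vector $x\in\mathbf R^n$, and set $\tau(s)=\sqrt{2s\log n/n}$. Then
$$\mathbf{Prob}[|t|>\tau(s)]\le2n^{-s}\quad\text{for all }s\ge0,\tag{9}$$
and this probability is $n^{-s+o(1)}$ for fixed $s$. In particular, $\mu\le\bar\tau:=\tau(3a)$ with high probability.

Let $P_l$ be the Gegenbauer polynomials, normalized by $P_l(1)=1$, so that $P_0=1$ and $P_1(t)=t$. By the Funk–Hecke formula, the operator with kernel $f(u^Tv)$ on $L^2$ of the sphere has eigenvalues $\mathbf E[f(t)P_l(t)]$. Laplace's formula reads $P_l(t)=\mathbf E_\zeta(t+i\zeta\sqrt{1-t^2})^l$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbf R^{n-1}$. It gives
$$|P_l(t)|\le t^2+\frac1{n-1}\qquad(l\ge2).\tag{10}$$
Finally, $\mathbf E[f(x^Tu)f(x^Tv)]=\sum_l\pi_lP_l(u^Tv)$ for unit vectors $u,v$, where the weights $\pi_l\geq 0$ sum to $\mathbf Ef(t)^2$. For odd $f$ we have $\pi_0=0$, so
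$$\big|\mathbf E[f(x^Tu)f(x^Tv)]\big|\le\Big(|u^Tv|+\frac1{n-1}\Big)\mathbf Ef(t)^2.\tag{11}$$

### 5.1 Below the threshold

We build $Y$ by removing the large entries of $G$, in the spirit of covariance thresholding (Krauthgamer et al., 2015; Deshpande and Montanari, 2016). The threshold of each column will depend on its correlation with the residual.

**Lemma 9.** *Fix $\delta\in(0,1)$, and let $\tau_1,\dots,\tau_p\ge0$ be deterministic, with $\sum_i\mathbf{Prob}[|t|>\tau_i]\le n^{1-\delta}$. Set $U_{ji}=G_{ij}$ if $i<j$ and $|G_{ij}|>\tau_i$, and $U_{ji}=0$ otherwise. With high probability, uniformly in the choice of thresholds,*
$$\sup\{|\mathbf{Tr}\,UV|:\ V\succeq0,\ \mathbf{Tr}\,V\le1,\ \|V\|_1\le\sqrt n\}=o(1).$$

**Proof.** Let $f_i(t)=t\,\mathbf 1\{\tau_i<|t|\le\bar\tau\}$. On the event $\mu\le\bar\tau$,
$$(UU^T)_{jl}=\sum_{i<\min(j,l)}f_i(X_i^TX_j)\,f_i(X_i^TX_l).$$
Given $X_j$ and $X_l$, the terms of this sum are independent and bounded by $\bar\tau^2$, with total variance at most $n^{1-\delta}\bar\tau^4$. By Bernstein's inequality and a union bound, with high probability all $p^2$ sums are within $n^{-1/2-\delta/2+o(1)}$ of their conditional means.

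For $j=l$, the mean is at most $n^{1-\delta}\bar\tau^2=n^{-\delta+o(1)}$. For $j\ne l$ and $|G_{jl}|\le\bar\tau$, its magnitude is at most $n^{-1/2-\delta+o(1)}$, by (11). Inequality (2) then gives
$$(\mathbf{Tr}\,UV)^2\le\mathbf{Tr}\,UU^TV\le n^{-\delta+o(1)}+\sqrt n\;n^{-1/2-\delta/2+o(1)}=o(1).\qquad∎$$

**Proof of Proposition 8(i).** The claim is trivial if $r=0$. Otherwise we rescale $y$ so that $\|r\|_2=1$. Given $(X_S,y)$, the numbers $g_j$, $j\in J$, are independent copies of $t$. Define $x_j$ by $|g_j|=\tau(x_j)$, so that $\max_jx_j\to a$ in probability. In particular, the margin condition implies $\beta>0$.

*Thresholds.* Fix a small $\delta\in(0,1/2)$. Let $A=a-1+2\delta$ and $s_j=(A-x_j)_+$. By (9), $\mathbf{Prob}[n^{x_j}>u]\le2/u$, so
$$\mathbf E\,n^{-s_j}=n^{-A}\,\mathbf E\min\{n^A,n^{x_j}\}\le n^{-A}(1+2A\log n).$$
Markov's inequality gives $\sum_jn^{-s_j}\le n^{1-3\delta/2}$ with high probability.

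*Condition (5).* Write $X_j=g_jr+(1-g_j^2)^{1/2}X_j'$ for $j\in J$. Given $(X_S,y,g)$, the vectors $X_j'$ are independent and uniform on the unit sphere of $r^\perp$. Their Gram matrix $G'$ satisfies
$$\|G_{JJ}-G'\|_\infty\le2\|g\|_\infty^2=O(\log n/n).$$
Order $J$ by decreasing $|g_j|$. In dimension $n-1$, the threshold $\tau(s_j)$ is exceeded with probability at most $3n^{-s_j}$, so Lemma 9 applies to $G'$ with these thresholds. We obtain $G'=I+Y+U+U^T$, where $Y$ has zero diagonal and $|Y_{ij}|\le\tau(s_i)$ for $i<j$. We extend $Y$ and $U$ by zero outside $J\times J$.

We also apply Lemma 9 to $G$ itself, without conditioning. Here we list $S$ first, and use thresholds $0$ on $S$ and $1$ on $J$. The resulting matrix $U_0+U_0^T$ consists of all off-diagonal entries of $G$ in the rows and columns of $S$. Thus
$$G-Y=I+(U+U_0)+(U+U_0)^T+N,\qquad\|N\|_\infty=O(\log n/n).$$
Since $k=o(\sqrt n)$, condition (5) holds with high probability for $\lambda=1-\delta$.

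*Condition (6).* Suppose $\beta\ge\eta\|g\|_\infty$. For $i\le j$ in $J$, the left side of (6) is at most
$$k\tau(s_i)+\frac{x_i}{\lambda\eta^2\max_lx_l}\le\Phi(x_i)+O(\sqrt\delta)+o(1),$$
where
$$\Phi(x)=\theta\sqrt{\Big(1-\frac x{a-1}\Big)_+}+\frac x{a\eta^2}.$$
It suffices to show that $\Phi<1$ on $[0,a]$, since (6) then holds for small $\delta$ and large $n$.

On $[a-1,a]$ we have $\Phi\le\eta^{-2}<1$. On $[0,a-1]$, write $x=(a-1)(1-u^2)$ with $u\in[0,1]$, and let $\kappa=(1+\sqrt{1-\theta^2})/2$. The hypothesis on $\eta$ says that $(1-1/a)/\eta^2<\kappa$. For $u<1$, this gives
$$\Phi(x)<\theta u+\kappa(1-u^2)\le\kappa+\frac{\theta^2}{4\kappa}=1.$$
For $u=1$ we have $\Phi(0)=\theta<1$. Proposition 4 now applies. ∎

### 5.2 Above the threshold

Here we approximate the projector on the row space of $X$ by a sparse matrix. The next estimate is a routine combination of decoupling and Rudelson's inequality, which we use in the following form (Vershynin, 2012, Theorem 5.48). If $A$ has $p$ independent rows $A_i$ with common second moment $\Sigma$, then
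$$\mathbf E\|A\|\le\sqrt{p\|\Sigma\|}+C\big(\log p\ \mathbf E\max_i\|A_i\|_2^2\big)^{1/2}.\tag{12}$$
The letter $C$ denotes absolute constants. The bound does not depend on the dimension of the rows, so it extends to rows in a separable Hilbert space.

**Lemma 10.** *Let $f$ be odd and bounded, and let $\alpha=n\,\mathbf E[tf(t)]$. Set $F_{ij}=f(G_{ij})$ for $i\ne j$, and $F_{ii}=0$. Then*
$$\mathbf E\|F-\alpha(G-I)\|\le C\Big(p\,\mathbf E\big[|f(t)|(t^2+\tfrac1n)\big]+\sqrt{p\,\mathbf Ef(t)^2\log p}+(\|f\|_\infty+|\alpha|)\log p\Big).$$

**Proof.** Let $h(t)=f(t)-\alpha t$. This function is orthogonal to $P_0$ and $P_1$, and $\mathbf Eh^2\le\mathbf Ef^2$. By (10), the operator $\mathcal T$ with kernel $h(u^Tv)$ satisfies
$$\|\mathcal T\|\le\mathbf E\big[|f(t)|(t^2+\tfrac1{n-1})\big].$$

The matrix $M=F-\alpha(G-I)$ has zero diagonal. It is therefore four times the average of its restrictions to $H\times H^c$, over uniformly random subsets $H$. Hence $\mathbf E\|M\|\le4\,\mathbf E\|A\|$, where $A_{ij}=h(X_i^T\bar X_j)$ and $\bar X$ is an independent copy of $X$.

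Given $\bar X$, the rows of $A$ are independent. Their second moment $\Sigma$ is the Gram matrix in $L^2$ of the functions $u\mapsto h(u^T\bar X_j)$. These functions are themselves independent, with squared norm $\mathbf Eh^2$ and second moment $\mathcal T^2$. Applying (12) to them gives
$$\mathbf E\|\Sigma\|^{1/2}\le\sqrt p\,\|\mathcal T\|+C\sqrt{\mathbf Eh^2\log p}.$$
Bernstein's inequality gives $\mathbf E\max_i\sum_jA_{ij}^2\le C(p\,\mathbf Eh^2+\|h\|_\infty^2\log p)$. We conclude by applying (12) to $A$ given $\bar X$, and averaging over $\bar X$. ∎

**Proof of Proposition 8(ii).** Choose $0<\delta<\min\{1,a-1\}$ such that $s=a-1-\delta$ satisfies $\sqrt{(a-1)/s}<\theta$. Let
$$f(t)=\nu\,t\,\mathbf 1\{\tau(s)<|t|\le\bar\tau\},$$
where $\nu$ is chosen so that $p\,\mathbf E[tf(t)]=1$, that is, $\alpha=n/p$. The event in the indicator has probability $n^{-s+o(1)}$. It follows that
$$\nu=n^{-\delta+o(1)},\qquad p\,\mathbf Ef^2=\nu,\qquad p\,\mathbf E|f|\le1/\tau(s),\qquad\|f\|_\infty\le\nu.$$
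Lemma 10 gives $\mathbf E\|F-\frac np(G-I)\|\le n^{-\delta/2+o(1)}$.

Let $\Pi$ be the projector on the row space of $X$. With high probability, $\|\frac npXX^T-I\|=O(\sqrt{n/p})$ (Vershynin, 2012, Theorem 5.39). Then $X$ has rank $n$ and $\|\frac npG-\Pi\|=O(\sqrt{n/p})$. By Markov's inequality, $\Delta=\Pi-F$ satisfies $\|\Delta\|\le n^{-\delta/3}$ with high probability.

Given $X_i$, the sum $\sum_j|F_{ij}|$ has independent terms bounded by one, and its mean is at most $1/\tau(s)=n^{1/2-o(1)}$. By Bernstein's inequality, all these row sums are at most $(1+o(1))/\tau(s)$ with high probability.

Now let $\Pi^\perp=I-\Pi$ and $Z=\Pi^\perp(I+\Delta)\Pi^\perp$. Then $Z\succeq0$, $XZ=0$ and
$$Z=I-F-N,\qquad\text{where }N=\Pi\Delta+\Pi^\perp\Delta\Pi.$$
Since $\Pi$ has rank $n$, we have $\|N\|\le2n^{-\delta/3}$ and $\|N\|_F\le2n^{1/2-\delta/3}$. Hence $\min_iZ_{ii}\ge1-o(1)$, and
$$\lambda_{\max}(|Z|)\le1+\max_i\sum_j|F_{ij}|+\|N\|_F\le\frac{1+o(1)}{\tau(s)}=(1+o(1))\,k^\star\sqrt{\frac{a-1}s}.$$
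By the choice of $s$, we get $|Z|\prec k\,\mathbf{Diag}(Z)$ for large $n$, and Lemma 6 applies. ∎

## 6 Solving the Relaxation

The condition $|W|\preceq k\,\mathbf{Diag}(W)$ only needs testing on nonnegative vectors. So $\psi^\star(k)$ is the value of the semidefinite program
$$\begin{array}{ll}
\text{minimize}&y^Ty-2b^Tw+\mathbf{Tr}\,GW\\[2pt]
\text{subject to}&\begin{pmatrix}1&w^T\\w&W\end{pmatrix}\succeq0,\quad B\preceq k\,\mathbf{Diag}(W),\quad-B_{ij}\le W_{ij}\le B_{ij},
\end{array}$$
in the vector $w$ and the symmetric matrices $W$ and $B$. Optimizing the units thus costs one additional matrix inequality of size $p$.

Proposition 3 holds for every feasible pair, so an approximate solution can be rounded with no further loss. Algorithm 1 can also be made deterministic by fixing $i_1,\dots,i_m$ in turn to minimize the conditional expectation of the squared residual. Under the hypothesis of Proposition 5, solving the program to accuracy $\epsilon$ therefore produces a model with at most $K$ variables, along with a certificate that no model with $k$ variables improves on it by more than $\epsilon$. The validity of the certificate does not depend on that hypothesis.
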